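# The Limits of Monotonicity in Linear Social Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear social choice models reward learning as the aggregation of voters' rankings into a ranking induced by a linear reward function. Ge et al. (2024) give a rule in this model that satisfies Pareto optimality, two majority axioms, and monotonicity for the top-ranked candidate. We show that no deterministic rule extends the last guarantee to all candidates while keeping the others. On suitably constructed instances with three features, every monotone and Pareto optimal rule has a voter who, on a particular profile, prevails against the unanimous opposition of all others. With at least three voters, such a rule fails both majority axioms and is not anonymous. This remains true if a candidate who gains support may fall behind a small constant fraction of the other candidates. The dimension is optimal: with at most two features, we construct a monotone rule that satisfies Pareto optimality and both majority axioms.

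## 1 Introduction

In reinforcement learning from human feedback (RLHF), the judgments of many annotators are compressed into one reward model. Suppose this model prefers response $a$ to response $b$. Some annotators now move $a$ up in their rankings, nothing else changes, and the model is retrained. One would expect it to still prefer $a$ to $b$. This requirement is *monotonicity*, or positive association in the terminology of Arrow [1]. In classical social choice it is mild: the Borda and Copeland rules both satisfy it.

Reward models, however, cannot express every ranking. Ge et al. [7] capture this constraint with *linear social choice*, where candidates have feature vectors and all rankings must come from linear rewards. Their main positive result is a rule, leximax Copeland subject to PO (LCPO), that satisfies Pareto optimality (PO), pairwise majority consistency (PMC), majority consistency and *winner* monotonicity. The last axiom protects only the candidate in first place, although a reward model is used to compare responses throughout the ranking. This leads to our question: *Can a linear rule keep the guarantees of LCPO and be monotone for every candidate?*

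### 1.1 Our Approach

We consider all deterministic rules, with no assumption of loss minimization, continuity or independence of irrelevant alternatives.

Our starting point is that comparisons between near-duplicate candidates act on the two axioms very differently. A unanimous comparison between two near-duplicates confines the output parameter vector to a half-space, by PO. Yet if they are surrounded by further near-duplicates, monotonicity allows such a comparison almost no influence on the output. The output must therefore nearly obey constraints that the voters *could* have imposed by reordering near-duplicates. We find a path of profiles along which these constraints keep the output on one side of a disagreement or the other, and then show that it cannot change sides.

### 1.2 Our Results

In Section 3, we construct a nonempty open set of instances in $\mathbb{R}^3$, each with four equal groups of candidates and a distinguished ranking $\sigma$. For any number of voters, every monotone PO rule has a voter $i^*$ with the following power. If $i^*$ submits $\sigma$ and everyone else submits its reverse, the output agrees with $i^*$ on all pairs from different groups. These are more than three quarters of all pairs.

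With at least three voters, PO and monotonicity are therefore incompatible with *each* of PMC, majority consistency and anonymity. The violations are also large. On these instances, any PO rule with one of the three properties lets some candidate fall behind $\Omega(m)$ of the $m$ candidates when a set of voters raises it.

In Section 4, we show that three features are needed. For every instance with at most two features and any number of voters, we give a rule that satisfies PO, PMC, majority consistency and monotonicity. It is anonymous when the number of voters is odd.

### 1.3 Related Work

The closest work is that of Ge et al. [7], from whom we take the model and the idea of using near-duplicates to create Pareto constraints. Their impossibility results concern two families of rules: those that minimize convex losses and those that read only the majority relation. Hollender and Kraiczy [8] extend the failure of loss-based rules to polynomial rewards and recover PO under a coverage assumption. Nasipuri et al. [11] enforce the axioms by adding per-candidate slack to the linear reward. Our result is a conflict among the axioms themselves, within the original model.

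Monotonicity has also been studied for particular estimators. Noothigattu et al. [13] establish it for maximum likelihood estimation in a class of random utility models without features. Bareilles et al. [2] compare several versions for loss-based learning; their *fully pairwise monotonicity* is a cardinal analogue of our axiom. Fageot et al. [6] observe that scores in linear Bradley–Terry models need not be monotone, and give conditions on the features under which they are. These works leave open whether some other rule could succeed.

Our conclusion resembles the theorems of Chichilnisky [3, 4], who shows that continuous aggregation of linear preferences conflicts with anonymity and unanimity, and relates the Pareto condition to dictatorship. Our setting is finite and has no continuity axiom. The Muller–Satterthwaite theorem [10] also derives a dictator from a monotonicity condition, but from a far stronger one, which Borda and Copeland fail. The last step of our proof is the familiar ultrafilter argument [9]. Our planar rule is an adaptive form of sequential majority voting (see [12]), and it begins with the classical maximum-determinant construction of an Auerbach basis (see [5]).

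## 2 Linear Social Choice and Monotonicity

There is a set $C$ of $m$ candidates with distinct feature vectors $\mathbf{x}_c\in\mathbb{R}^d$, and a set $V$ of $n\ge1$ voters. A parameter vector $\theta$ assigns the rewards $r_\theta(c)=\langle\theta,\mathbf{x}_c\rangle$. It *induces* a ranking if rewards are nonincreasing along that ranking, and it is *nondegenerate* if all rewards are distinct. A ranking is *feasible* if a nondegenerate vector induces it. A *profile* $\pi$ consists of one feasible ranking per voter. A *rule* $f$, for given features and given $n$, maps each profile to a feasible ranking.

A rule satisfies:

- *PO* if it ranks $a$ above $b$ whenever all voters do;
- *PMC* if it outputs the strict pairwise majority relation whenever that relation is a feasible ranking;
- *majority consistency* if it ranks $a$ first whenever more than half of the voters do;
- *anonymity* if permuting the voters does not change its output.

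A profile $\pi'$ is obtained from $\pi$ by *raising* $a$ if, in every ballot, the order of $C\setminus\{a\}$ is unchanged and every candidate below $a$ stays below $a$.

**Definition 2.1 (Monotonicity).** A rule $f$ is *$k$-monotone* if, whenever $\pi'$ is obtained from $\pi$ by raising $a$, at most $k$ candidates are below $a$ in $f(\pi)$ and above $a$ in $f(\pi')$. It is *monotone* if it is $0$-monotone.

For $k=0$, it is equivalent to change one ballot at a time. Winner monotonicity imposes the same requirement only when $a$ is first in $f(\pi)$.

We use one standard fact about hyperplane arrangements. Call the features *generic* if no two distinct pairs of candidates have parallel feature differences. For generic features, any two feasible rankings are joined by a *direct path*. This is a sequence of feasible rankings in which each step swaps two adjacent candidates, and the swapped pairs are exactly those on which the two ends disagree, once each. To obtain it, follow a generic segment between nondegenerate vectors inducing the two rankings. The segment crosses the hyperplanes $r_\theta(a)=r_\theta(b)$ one at a time, each at most once.

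## 3 Monotone Rules with Three Features

Given a feasible ranking $\sigma$ and a set $S\subseteq V$, let $\pi_S$ be the profile in which $S$ submits $\sigma$ and everyone else submits its reverse.

**Theorem 3.1.** *There is an absolute constant $\gamma$ such that the following holds for every integer $k\ge0$. There are $m$ candidates, with $k<m\le\gamma(k+1)$, split into four groups of equal size, and a nonempty open set of assignments of feature vectors in $\mathbb{R}^3$. Each of these assignments admits a feasible ranking $\sigma$ that lists the groups one after another and has this property: for every $n$ and every PO and $k$-monotone rule $f$, there is a voter $i^*$ such that, for all $S\subseteq V$,*

$$f(\pi_S)\text{ agrees with }\sigma\text{ on all pairs from different groups}\iff i^*\in S.$$

**Corollary 3.2.** *On these instances, let $f$ be a PO rule that satisfies PMC or majority consistency with $n\ge3$, or anonymity with $n\ge2$. Then, on some profile, raising a candidate causes it to be overtaken by at least $m/\gamma$ candidates. In particular, $f$ is not monotone.*

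*Proof.* Suppose $f$ were $k$-monotone. For $n\ge3$, a majority in $\pi_{\{i^*\}}$ submits the reverse of $\sigma$, but the output begins with the first group of $\sigma$. This violates both majority axioms. For $j\ne i^*$, the outputs on $\pi_{\{i^*\}}$ and $\pi_{\{j\}}$ differ, which violates anonymity. So some raised candidate is overtaken by at least $k+1\ge m/\gamma$ others. ∎

Padding the features with zeros gives such instances in every dimension $d\ge3$. The rest of this section proves Theorem 3.1. Three geometric lemmas are stated along the way and proved in Appendix A.

### 3.1 A Route Through Parameter Space

The groups $0,1,2,3$ will be small clusters around $e_0=\mathbf 0$ and the standard basis vectors $e_1,e_2,e_3$. With the convention $\theta_0=0$, the members of group $g$ have reward close to $\theta_g$. We write conditions on $\theta$ as words: $1023$ means $\theta_1>\theta_0>\theta_2>\theta_3$. Braces leave an order unspecified, so $\{23\}10$ means $\theta_2,\theta_3>\theta_1>\theta_0$. A condition holds *with margin $\rho$* if each of its inequalities holds with a gap of at least $\rho$.

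Let $v=(1,1,1)$ and

$$u_1=(15,-7,-8),\quad u_2=(-8,15,-7),\quad u_3=(-7,-8,15),\qquad u_i(z)=u_i-zv.$$

A *site* is one of the eighteen segments $\pm\{u_i(z):z\in J\}$, where $i\in\{1,2,3\}$ and $J$ is one of

$$[-23,-11],\qquad[-6,6],\qquad[16,50].\tag{1}$$

The vector $u_i(z)$ ties two groups only when $z\in\{-8,-7,15\}$. Hence all points of a site order the groups in the same strict way.

Two nonzero vectors are *equivalent* if they are positive multiples of each other, or positive multiples of points of the same site. The sites project to disjoint closed arcs of the unit sphere, so this is a closed equivalence relation on the sphere. Equivalent vectors satisfy the same conditions. Unit vectors $\theta,\theta'$ are *$\rho$-equivalent* if there are equivalent unit vectors $\phi,\phi'$ with $\|\theta-\phi\|<\rho$ and $\|\theta'-\phi'\|<\rho$.

We will divide the voters into three *blocs*, each positioned at a parameter vector. A bloc *slides* if it stays where it is or moves within a site. Define

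$$p_1=u_1(17)=(-2,-24,-25),\qquad p_2=u_2(-17)=(9,32,10),\qquad p_3=u_3,$$

so that $p_1+p_2+p_3=0$, and let $q=p_2+5p_3=(-26,-8,85)$.

The blocs follow the *route* in Table 1. On each leg except leg 0, one bloc, the *mover*, travels along a segment. The column "ties" lists the pairs of groups that are tied somewhere on this segment. Between consecutive legs, the blocs only slide. Each leg has one *winning* condition and one or two *losing* conditions, named from the viewpoint of bloc 1.

| Leg | Bloc 1 | Bloc 2 | Bloc 3 | Ties | Winning | Losing |
|---|---|---|---|---|---|---|
| 0 | $u_1$ | $u_2$ | $u_3$ | none | $1023$ | $3012$, or $2031$ |
| 1 | $u_1$ | $u_2(-6)$ to $u_2(-7.5)$ | $u_3$ | $03$ | $1023$ | $3012$, or $\{023\}1$ |
| 2 | $u_1$ | $u_2(-7.5)$ to $u_2(-11)$ | $u_3$ | $01$ | $1023$ | $3012$, or $\{23\}\{01\}$ |
| 3 | $u_1(6)$ to $u_1(16)$ | $p_2$ | $u_3$ | $01$ | $\{01\}23$ | $3012$, or $2310$ |
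| 4 | $p_1$ | $p_2$ | $p_3$ to $q$ | $12$ | $0123$ | $3\{012\}$, or $\{23\}10$ |
| 5 | $p_1$ | $p_2$ to $-p_1$ | $q$ | $23$ | $0123$ | both $\{23\}1$ and $30$ |
| 6 | $p_1$ | $-p_1$ | $q$ to $-p_1$ | $01$, $02$ | $0123$ | $3\{012\}$ |

*Table 1: The route. Every winning condition implies $\theta_1>\theta_3$, and every losing condition implies $\theta_3>\theta_1$.*

The route starts with the blocs in a Condorcet cycle and ends with blocs 2 and 3 merged. Its numbers are chosen to give the following property, where $\operatorname{cone}$ denotes the set of nonnegative combinations.

**Lemma 3.3.** *Let $y=(y_1,y_2,y_3)$ be a triple of positions on a leg. By sliding the stationary blocs, one can obtain triples $y^+$ and $y^-$, each contained in an open half-space bounded by a plane through the origin, with the following property. If nonzero vectors $\theta^+\in\operatorname{cone}(y^+)$ and $\theta^-\in\operatorname{cone}(y^-)$ are equivalent, then they satisfy one of the conditions of the leg.*

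Compactness turns this into a robust statement about finitely many half-spaces.

**Lemma 3.4.** *There are $\rho>0$ and a division of each leg into finitely many closed pieces such that the following holds. For each piece and each sign $\pm$, there are a finite set $T^\pm\subset\mathbb{R}^3$ and positions $y_i^\pm$ to which the stationary blocs can slide, such that:*

1. *Every $t\in T^\pm$ has positive inner product with each $y_i^\pm$ and with the mover's position at both ends of the piece.*
2. *Suppose unit vectors $\theta^+,\theta^-$ satisfy $\langle t,\theta^\pm\rangle\ge-1$ for all $t\in T^\pm$. Then every unit vector that is $\rho$-equivalent to both satisfies one of the conditions of the leg with margin $\rho$.*

Leg 0 counts as one piece with no mover.

Call $w\in\mathbb{R}^3$ *admissible* if $\langle w,\cdot\rangle$ has no zero on any site. Say that $w$ *separates* two vectors if its inner product is at least $1$ with one of them and at most $-1$ with the other.

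**Lemma 3.5.** *For all $N\ge1$ and $\delta>0$, there is a finite nonempty set $W$ of admissible vectors with the following property. If $\theta^0,\dots,\theta^N$ are unit vectors and no $w\in W$ separates two consecutive ones, then $\theta^0$ and $\theta^N$ are $\delta$-equivalent.*

Finally, apply the permutation $1\to2\to3\to1$ to both the coordinates and the blocs. It preserves the sites and the starting triple $(u_1,u_2,u_3)$. We thus obtain three routes, where bloc $i$ plays the role of bloc 1 on route $i$. Lemma 3.4 holds for all three by symmetry.

### 3.2 The Candidates

Let $T$ consist of $\mathbf 0$ and all vectors in the sets $T^\pm$, over all pieces of the three routes. Put $N=12\binom{|T|}{2}$, and take $W$ from Lemma 3.5 with $\delta=\rho/2$. None of these objects depends on $k$ or $n$.

Let $w_1,\dots,w_K$ list each element of $W$ exactly $k+1$ times. For a small $\varepsilon>0$, group $g$ consists of

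- a *marker* at $e_g+\varepsilon^jw_j$ for each $j=1,\dots,K$, and
- a *probe* at $e_g+\varepsilon^{K+1}t$ for each $t\in T$.

Each group has more than $k$ members, and $m\le\gamma(k+1)$ for $\gamma=4(|W|+|T|)$. Write $c_t$ for the probe of group 0 indexed by $t$. For sufficiently small $\varepsilon$, the following properties hold.

**(P1)** All of group $g$ has strictly higher reward than all of group $g'$ under $\theta$ in each of these cases: $\theta$ is a unit vector with $\theta_g-\theta_{g'}\ge\rho$; or $\theta$ lies on a site and $\theta_g>\theta_{g'}$; or $\theta$ is the mover's position on a leg, $\theta_g>\theta_{g'}$, and $gg'$ is not a tie of that leg.

**(P2)** Unless two candidates are probes of the same group, their reward difference has no zero on any site.

**(P3)** For a unit vector $\theta$, the $j$th marker of a group is strictly above all probes of that group if $\langle w_j,\theta\rangle\ge1$, and strictly below them if $\langle w_j,\theta\rangle\le-1$.

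**(P4)** If $\theta$ is a unit vector with $\langle t,\theta\rangle\le-1$, then $r_\theta(c_t)<r_\theta(c_{\mathbf 0})$. If $y$ is one of the finitely many positions in Lemma 3.4(1) and $\langle t,y\rangle>0$, then $r_y(c_t)>r_y(c_{\mathbf 0})$.

To verify these, note that features in different groups differ by $e_g-e_{g'}+O(\varepsilon)$. Within a group, the $j$th marker differs from any later marker or any probe by $\varepsilon^j(w_j+O(\varepsilon))$, and $w_j$ is admissible. The probes $c_t$ and $c_{\mathbf 0}$ differ by $\varepsilon^{K+1}t$.

All four properties are strict inequalities over compact sets, so they survive small perturbations of the features. Genericity is an open and dense condition. The generic assignments in a small neighborhood of our construction therefore form a nonempty open set on which (P1)–(P4) hold. Fix any assignment in this set.

For each position $y$, fix a feasible ranking $\sigma(y)$ induced by $y$, choosing $\sigma(-y)$ to be its reverse. The ranking in the theorem is $\sigma=\sigma(p_1)$, which lists the groups in the order $0123$.

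### 3.3 Following the Output Along the Route

Let $f$ be PO and $k$-monotone. For each profile $\pi$, let $\theta(\pi)$ be a nondegenerate unit vector that induces $f(\pi)$ and depends only on $f(\pi)$. Fix an ordered partition $(S_1,S_2,S_3)$ of $V$ into blocs, which may be empty. In all profiles below, the members of a bloc submit the same ranking.

**Step 1: sliding has little effect.** Suppose $\pi'$ arises from $\pi$ when some blocs replace $\sigma(y)$ by $\sigma(y')$, with $y$ and $y'$ in a common site. We claim that $\theta(\pi)$ and $\theta(\pi')$ are $\rho/2$-equivalent.

Move these blocs one at a time along direct paths. By (P2), each step swaps two probes of one group, so there are at most $N$ steps in total. Suppose some $w\in W$ separates the output vectors at the two ends of a step. Orient the step so that the inner product with $w$ goes from at most $-1$ to at least $1$. In this orientation, as in either, the step raises a probe. By (P3), that probe is overtaken by the $k+1$ markers of its group that correspond to $w$. This contradicts $k$-monotonicity. The claim now follows from Lemma 3.5, repeating vectors if there are fewer than $N$ steps.

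**Step 2: the output always wins or loses.** Turn route 1 into a sequence of profiles as follows. On each piece, a stationary bloc at $y$ submits $\sigma(y)$, and the mover follows a direct path between the rankings at the two ends of the piece. We claim that for each such profile $\pi$, the vector $\theta(\pi)$ satisfies one of the conditions of its leg with margin $\rho$.

By Lemma 3.4(1) and (P4), both ends of the mover's path rank $c_t$ above $c_{\mathbf 0}$ for all $t\in T^+\cup T^-$. Since the path is direct, so does every ranking on it. Let $\pi^\pm$ be obtained from $\pi$ by giving the stationary blocs the rankings $\sigma(y_i^\pm)$. In $\pi^\pm$, every voter ranks $c_t$ above $c_{\mathbf 0}$ for all $t\in T^\pm$. By PO and (P4),

$$\langle t,\theta(\pi^\pm)\rangle\ge-1\qquad\text{for all }t\in T^\pm.$$

By Step 1, $\theta(\pi)$ is $\rho$-equivalent to both $\theta(\pi^+)$ and $\theta(\pi^-)$. Lemma 3.4(2) gives the claim.

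We call a profile on the route winning or losing accordingly. The sign of $\theta_1(\pi)-\theta_3(\pi)$ determines which it is.

**Step 3: the output never changes sides.** First consider the slides between two legs. The output vectors before and after are $\rho/2$-equivalent. If one had $\theta_1-\theta_3\ge\rho$ and the other had $\theta_1-\theta_3\le-\rho$, the two nearby equivalent vectors would order groups 1 and 3 oppositely. This is impossible.

Next suppose that a single swap on some leg joins a winning profile to a losing one. Write $g\to g'$ if the winning condition puts $g$ above $g'$ and the losing condition that holds puts $g'$ above $g$. Table 1 gives at least the following arrows.

| Leg | Ties | First losing condition | Second losing condition |
|---|---|---|---|
| 1 | $03$ | $0,1,2\to3$ and $1\to0$ | $1\to0,2,3$ |
| 2, 3 | $01$ | $0,1,2\to3$ | $0,1\to2,3$ |
| 4 | $12$ | $0,1,2\to3$ | $0\to1,2,3$ |
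| 5 | $23$ | $1\to2,3$ and $0\to3$ | none |
| 6 | $01$, $02$ | $0,1,2\to3$ | none |

In every case, two facts hold:

- (a) Every group lies on an arrow.
- (b) The two groups of a tie both have outgoing arrows or both have incoming arrows.

Say the swap from the winning profile to the losing one raises $a$ over $b$, where $a$ is in group $g$ and $b$ is in group $g'$. If $g$ had an outgoing arrow, then by (P1) an entire group would overtake $a$. If $g'$ had an incoming arrow, then the reverse swap, which raises $b$, would let an entire group overtake $b$. Both contradict $k$-monotonicity. So $g$ has no outgoing arrow and $g'$ has no incoming arrow.

By (P1) and directness of the path, either $g=g'$ or $gg'$ is a tie of the leg. The first case contradicts (a), and the second contradicts (b). Hence the first profile of the route is winning if and only if the last one is.

**Step 4: a single voter decides.** Steps 2 and 3 apply to all three routes. At the end of route $i$, the two blocs other than $S_i$ submit the same ranking, so the final profile depends only on $S_i$. Let $B_i(S_i)$ be $1$ if this profile is winning and $0$ otherwise. PO gives $B_i(\emptyset)=0$, since the output must then be the opponents' common ranking.

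The three routes start at the same profile. By Step 2, its output orders the groups as $1023$, $2031$ or $3012$, so it is winning for exactly one route. Thus every ordered partition satisfies

$$B_1(S_1)+B_2(S_2)+B_3(S_3)=1.\tag{2}$$

Taking one part empty gives $B_i(S)+B_j(V\setminus S)=1$ for all $i\ne j$. It follows that $B_1,B_2,B_3$ are the same function $B$, with $B(V)=1$. For disjoint $S$ and $S'$, equation (2) then gives

$$B(S)+B(S')=1-B\big(V\setminus(S\cup S')\big)=B(S\cup S').$$

So exactly one voter $i^*$ has $B(\{i^*\})=1$, and $B(S)=1$ if and only if $i^*\in S$.

The final profile of route 1 is $\pi_{S_1}$. If it is winning, then by (P1) its output lists the groups in the order $0123$, as $\sigma$ does. If it is losing, its output puts group 3 above group 1. This proves Theorem 3.1. ∎

The proof applies $k$-monotonicity only when voters with identical ballots move a candidate up by one position. The violation in Corollary 3.2 can therefore be taken to have this form.

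## 4 A Monotone Rule for Two Features

We now show that the obstruction disappears in the plane. Our rule locates the output by a sequence of majority votes. Each vote is on a pair of candidates chosen so that winning the vote cannot hurt either of them.

If $n$ is even, the rule ignores the last voter. A strict majority of all voters remains a strict majority of the rest, so it suffices to verify the axioms for odd $n$. If the features are collinear, there are at most two feasible rankings, each the reverse of the other, and the rule picks the more popular one. Assume from now on that $n$ is odd and that the features affinely span $\mathbb{R}^2$.

Choose pairs $(a_1,b_1)$ and $(a_2,b_2)$ maximizing $|\det(\mathbf{x}_{a_1}-\mathbf{x}_{b_1},\ \mathbf{x}_{a_2}-\mathbf{x}_{b_2})|$. Change coordinates so that these two differences are $(1,0)$ and $(0,1)$. By maximality, no two candidates differ by more than $1$ in either coordinate. Hence, for $j=1,2$,

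$$a_j\text{ maximizes and }b_j\text{ minimizes the }j\text{th feature over }C.\tag{3}$$

The lines $r_\theta(a)=r_\theta(b)$ cut the parameter plane into open sectors, one per feasible ranking, which we call *cells*. Both coordinate axes are among these lines. We identify each voter with the cell of her ranking. The *bisection rule* proceeds as follows.

1. Select the majority side of each axis, and let $I$ be the resulting open quadrant.
2. While $I$ contains more than one cell, let $\tau$ and $\tau'$ be its first and last rankings in counterclockwise order. Write $c\rhd c'$ if $c$ is above $c'$ in $\tau$ and below $c'$ in $\tau'$. This is a nonempty strict partial order. Choose a longest chain $b\rhd\dots\rhd a$, in a way that depends only on $I$. Cut $I$ along the line $r_\theta(a)=r_\theta(b)$, and keep the part on the side favored by a majority of all voters.
3. Output the ranking of the remaining cell.

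**Theorem 4.1.** *For $d\le2$ and every $n$, the bisection rule satisfies PO, PMC, majority consistency and monotonicity. It is anonymous when $n$ is odd.*

*Proof.* Anonymity for odd $n$ is clear. The collinear case is also immediate: for $m=2$ the rule is majority voting, and for $m\ge3$ no raise can reverse a ballot. Consider the remaining case.

*PMC and PO.* If the majority relation is a feasible ranking, its cell survives every cut, which gives PMC. At every stage, $I$ is the intersection of two open half-planes that each contain a majority of the voters. Two majorities intersect, so the final cell is the ranking of some voter. This gives PO.

*Majority consistency.* Suppose a majority ranks $c$ first, and let $Q$ be the open convex cone of vectors under which $c$ is strictly first. The cone $Q$ misses one of the axes. Indeed, if $c\in\{a_1,b_1\}$, it misses the axis $\theta_1=0$, on which these two candidates tie. Otherwise it misses the axis $\theta_2=0$, by (3). The rule selects the side of this axis that contains $Q$. Hence the final cell $F$ satisfies $Q\cap(-F)=\emptyset$.

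Write $F=A\cap A'$, where each of the two half-planes contains a majority, and therefore a voter in $Q$. If $c$ is not first in $F$, then $Q$ misses $F$ and contains nondegenerate points of both $A\setminus A'$ and $A'\setminus A$. The segment between these points lies in $Q$, so it avoids $F$ and the origin. It must then pass through $-F$, a contradiction.

*Monotonicity.* Suppose one voter raises $c$. Her old and new cells are not opposite, as $m\ge3$. A segment between them crosses only lines of pairs that she reverses, all of which involve $c$. Each such line belongs to just one pair. If it belonged to both $\{c,c'\}$ and $\{c,c''\}$, the three candidates would be collinear, and she would also reverse $\{c',c''\}$.

It therefore suffices to consider a voter who crosses one line, belonging only to $\{c,c'\}$, in favor of $c$. The output can change only if the rule votes on this line and the majority switches to $c$. There are two cases.

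Suppose the line is an axis, say $\theta_1=0$, so that $c\in\{a_1,b_1\}$. The two outputs have the same sign of $\theta_2$, so we can represent them by vectors with equal second coordinates. From the old output to the new one, $\theta_1$ increases if $c=a_1$ and decreases if $c=b_1$. By (3), the reward of $c$ minus that of any other candidate does not decrease.

Otherwise the line is used in Step 2 to cut some sector $I$, and $\{c,c'\}=\{a,b\}$. Both outputs lie in $I$, and each pair of candidates changes order at most once across $I$. If $c=a$, the output moves toward $\tau'$, and a candidate $c''$ can overtake $a$ only if $a\rhd c''$. If $c=b$, the output moves toward $\tau$, and $c''$ can overtake $b$ only if $c''\rhd b$. Either relation would extend the longest chain, so no candidate overtakes $c$. ∎

## 5 Discussion

For $n\ge3$, our results settle when the guarantees of LCPO can be strengthened from winner monotonicity to monotonicity. This is possible for all instances in $\mathbb{R}^d$ if and only if $d\le2$. We close with some limitations and open questions.

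First, Theorem 3.1 is a worst-case result. Its instances tolerate small perturbations, but they contain near-duplicates at many scales, and the constant $\gamma$ comes from compactness arguments. We do not know the smallest instance, or whether the conflict occurs for typical embeddings. The theorem also establishes the power of $i^*$ only on specific profiles, and does not say that the rule is a dictatorship everywhere.

Second, we consider deterministic rules. Outputting the ranking of a uniformly random voter is anonymous and always PO, and raising $a$ never lowers the probability that $a$ is above any given candidate. This rule, however, fails both majority axioms.

Finally, two weaker combinations remain open for $d\ge3$. One is PMC and monotonicity without PO. The other keeps PO and PMC, but requires only that the *position* of a raised candidate does not fall. Our proof does not cover this variant, since a candidate could be overtaken by one group while overtaking another.

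## A Deferred Proofs

Every vector can be written uniquely as $u-zv$ with $u\perp v$. We call $u$ its *base* and $z$ its *height*. The vectors $u_1,u_2,u_3$ span $v^\perp$, and their only linear relation, up to scaling, is $u_1+u_2+u_3=0$.

### A.1 Proof of Lemma 3.3

After positive scaling, two equivalent vectors are either equal or lie in a common site. We scale $\theta^+$ and $\theta^-$ in this way throughout.

**Legs 0–3.** Here bloc $i$ has base $u_i$. Let $J_i=[z_i^-,z_i^+]$ be the height interval of its site if it is stationary, and the single height $z$ of its position if it is the mover. Set $y_i^\pm=u_i(z_i^\pm)$. The relevant sums of intervals are as follows.

| Legs | Mover's height | $J_1+J_2+J_3$ | The intervals $-(J_i+J_j)$, $i\neq j$ |
|---|---|---|---|
| 0 | none | $[-18,18]$ | $[-12,12]$ |
| 1, 2 | $z\in[-11,-6]$ | $[z-12,z+12]$ | $[-12,12]$, $[-z-6,-z+6]$ |
| 3 | $z\in[6,16]$ | $[z-29,z-5]$ | $[5,29]$, $[11-z,23-z]$, $[-z-6,-z+6]$ |

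In every case, $\sum_i z_i^-<0<\sum_i z_i^+$. Each triple $y^\pm$ is therefore linearly independent, and so lies in an open half-space. Moreover, every interval in the last column contains $7$ or $-10$, so none is contained in an interval from (1).

Write the common base of $\theta^+$ and $\theta^-$ as $\sum_i\alpha_iu_i$ with $\min_i\alpha_i=0$. Then $\theta^\pm=\sum_i(\alpha_i+s^\pm)y_i^\pm$ for some $s^\pm\ge0$, and hence

$$\operatorname{height}(\theta^-)\le\sum_i\alpha_iz_i^-\le\sum_i\alpha_iz_i^+\le\operatorname{height}(\theta^+).\tag{4}$$

If $\theta^+=\theta^-$, equality holds throughout (4). Then $s^\pm=0$, and $\alpha_i=0$ for every stationary bloc. So $\theta^+$ is a positive multiple of the mover's position. On leg 0, this case cannot occur.

Otherwise $\theta^+$ and $\theta^-$ lie in a common site. If its base were $-u_l=u_i+u_j$, then (4) would place $-(J_i+J_j)$ inside an interval from (1), which we have excluded. So its base is some $u_i$, and (4) shows that the site contains $y_i$.

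In both cases, $\theta^\pm$ is equivalent to the position of a bloc. By inspection of Table 1, the position of bloc 1 satisfies the winning condition, and the positions of blocs 2 and 3 each satisfy a losing condition.

**Legs 4–6.** All positions lie in the plane $E=\operatorname{span}(p_2,p_3)$, which does not contain $v$. Those of blocs 2 and 3 lie in $\operatorname{cone}(p_2,p_3)$. Let $h$ be the linear functional that vanishes on $E$ and has $h(v)=-1$.

Slide bloc 1 to $y_1^+=u_1(50)$ and $y_1^-=u_1(16)$, where $h$ equals $33$ and $-1$. On leg 4, also slide bloc 2 to $y_2^\pm=u_2(-17\pm1)$, where $h$ equals $\pm1$. Leave the other positions unchanged, and let $R$ be the cone that those unchanged positions span.

Then $h\ge0$ on $\operatorname{cone}(y^+)$ and $h\le0$ on $\operatorname{cone}(y^-)$, with equality only on $R$. Since $R\subseteq\operatorname{cone}(p_2,p_3)$, neither triple has a nontrivial nonnegative combination equal to zero. So each lies in an open half-space.

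If $\theta^+=\theta^-$, this vector lies in $R$. On legs 4, 5 and 6 respectively, $R$ is contained in

$$\operatorname{cone}(p_3,q),\qquad\operatorname{cone}(p_2,q),\qquad\operatorname{cone}(-p_1,q).$$

In each case both generators satisfy the first losing condition of the leg, so $\theta^+$ does too.

Otherwise $\theta^+$ and $\theta^-$ lie in a common site $X$. It meets $E$, because $h(\theta^-)\le0\le h(\theta^+)$. The only point of $E$ with base $\pm u_i$ is $\pm p_i$, so $X$ contains one of these six points. We are done in each of the following cases:

- $X$ contains $p_1$, with order $0123$, or $-p_1$, with order $3210$;
- $X$ contains $p_2$, with order $2310$, and the leg is 4 or 5;
- $X$ contains $p_3$, with order $3012$, and the leg is 4.

In all remaining cases, $X$ is centered at $\pm p_2$ or $\pm p_3$, and $|h|\le6$ on $X$. Write $\theta^+=\alpha y_1^++\theta'$ with $\alpha\ge0$ and $\theta'\in\operatorname{cone}(y_2^+,y_3^+)$. Then $33\alpha\le h(\theta^+)\le6$, so $\alpha<1/4$.

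The base of $\theta'$ is $\lambda u_2+\mu u_3$ with $\lambda,\mu\ge0$. Since $q=p_2+5p_3$ and $-p_1=p_2+p_3$, we have $\mu\le5\lambda$ on legs 5 and 6, and $\lambda\le\mu$ on leg 6. The base of $\theta^+$ is $(\lambda-\alpha)u_2+(\mu-\alpha)u_3$. Each remaining case now gives a contradiction:

- Base $-u_2$ or $-u_3$ requires $\alpha\ge1$.
- Base $u_3$ on leg 5 or 6 requires $1+\alpha\le5\alpha$, that is, $\alpha\ge1/4$.
- Base $u_2$ on leg 6 requires $1+\alpha\le\alpha$. ∎

### A.2 Proof of Lemma 3.4

Fix a triple $y$ on a leg, and take $y^\pm$ from Lemma 3.3. We first claim that some $\rho_y>0$ has the following property. If unit vectors $\theta^\pm$ are at distance less than $\rho_y$ from $\operatorname{cone}(y^\pm)$, then every unit vector $\theta$ that is $\rho_y$-equivalent to both satisfies a condition of the leg with margin $\rho_y$.

Otherwise, take counterexamples with $\rho_y\to0$ and pass to a convergent subsequence. The cones and the equivalence relation are closed, so the limits satisfy $\theta^\pm\in\operatorname{cone}(y^\pm)$, and $\theta$ is equivalent to both. By Lemma 3.3, $\theta$ satisfies a condition of the leg. Its inequalities are strict, so they hold with a fixed positive margin near $\theta$. This is a contradiction.

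Now let $\phi$ be a unit vector outside $\operatorname{cone}(y^+)$. By the separation theorem, some $t$ is nonnegative on this cone and has $\langle t,\phi\rangle<0$. Since $y^+$ lies in an open half-space, we can perturb and rescale $t$ so that it is positive on all three vectors of $y^+$ and has $\langle t,\phi\rangle<-1$.

The unit vectors at distance at least $\rho_y$ from the cone form a compact set, so finitely many such $t$ suffice to exclude them all. Let these form $T^+$, and define $T^-$ in the same way. Property (2) then holds with $\rho_y$, and hence with every smaller positive value.

The finitely many strict inequalities in property (1) persist when the mover's position varies in a neighborhood of its position in $y$. These neighborhoods cover the mover's segment. Take a finite subcover, and divide the segment into closed pieces that each lie in one of its members. Finally, let $\rho$ be the smallest of the finitely many values $\rho_y$ used over all legs. ∎

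### A.3 Proof of Lemma 3.5

Call a nonzero vector *free* if it is not a positive multiple of a point of a site. We first show that every free vector $\phi$ is orthogonal to an admissible vector.

Suppose the base of $\phi$ is not a nonzero multiple of any $u_i$. Then some $w$ is orthogonal to $v$ and $\phi$ but to no $u_i$. Such a $w$ is admissible, since $\langle w,u_i(z)\rangle=\langle w,u_i\rangle$.

Otherwise $\phi$ is a nonzero multiple of some $u_i(z_0)$, with $z_0$ outside the intervals (1). Choose $w'\ne0$ orthogonal to $v$ and $u_i$, and choose $w''$ orthogonal to $\phi$ with $\langle w'',v\rangle=1$. For $\eta>0$, the vector $w=w'+\eta w''$ is orthogonal to $\phi$ and satisfies $\langle w,u_i(z)\rangle=\eta(z_0-z)$. So it has no zero on the sites with base $\pm u_i$. For small $\eta$, it has no zero on the other sites either, because $w'$ has none there.

Next we show that any two inequivalent unit vectors $\theta,\theta'$ have inner products of strictly opposite signs with some admissible vector. The admissible vectors form a nonempty open set, which settles the case $\theta'=-\theta$.

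In the remaining case, the shorter open arc between $\theta$ and $\theta'$ contains a free vector $\phi$. If it did not, the closed arc would be covered by the disjoint closed projections of the sites. It would then lie in just one of them, making its ends equivalent. The admissible vectors in $\phi^\perp$ form a nonempty relatively open set, so one of them is not orthogonal to $\theta$. Since $\phi$ is a positive combination of $\theta$ and $\theta'$, this vector has opposite signs on the two.

Finally, consider all sequences $(\theta^0,\dots,\theta^N)$ of unit vectors whose ends are not $\delta$-equivalent. They form a compact set. By transitivity, each has two consecutive terms that are inequivalent. After scaling, some admissible vector has inner product greater than $1$ with one of these terms and less than $-1$ with the other. The same vector works for all nearby sequences. A finite subcover yields $W$, to which we add an arbitrary admissible vector if it is empty. ∎
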